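# Rank-Deficient Fourier Slices Set the Sampling Threshold of Low-Tubal-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor factorization whose width equals the true tubal-rank is still over-parameterized if some Fourier slices have smaller rank. This effect has been treated as an obstacle to fast optimization, and Alternating Preconditioned Gradient Descent (APGD) was designed to remove it. We show that in tensor completion it also decides whether the problem has a unique solution. Let $\theta$ be the fraction of rank-deficient slices and $p$ the sampling rate. For a generic $n_1\times n_2\times n_3$ tensor of tubal-rank $r$, we reduce unique completability to a linear condition on single tubes, up to a change of $O(r\log(n_1n_2n_3)/\min(n_1,n_2))$ in $p$. For long tubes, when $n_3$ is prime or the deficient frequencies form a band, this gives a sharp threshold at $p=\theta$. Above it every missing entry is determined. Below it none is, although nuclear norm minimization recovers incoherent tensors at far smaller rates. The same threshold governs the local convergence of APGD. For a band, a dimension-free linear rate requires a further logarithmic factor in $p$, and such a factor suffices for incoherent tensors.

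**Index Terms:** tensor completion, t-SVD, multi-rank, over-parameterization, identifiability, preconditioning.

## I. Introduction

The t-product [2] represents a third-order tensor by the frontal slices of its Fourier transform along the third mode. The ranks of these slices form the multi-rank, and the largest of them is the tubal-rank. Given the entries of a tensor $\mathcal X_\star$ on an index set $\Omega$, factorization methods try to recover it by solving

$$
\min_{\mathcal X}\ f(\mathcal X):=\tfrac12\|P_\Omega(\mathcal X-\mathcal X_\star)\|_F^2\quad\text{subject to}\quad \operatorname{rank}_t(\mathcal X)\le r, \tag{1}
$$

where $P_\Omega$ sets the entries outside $\Omega$ to zero. They write $\mathcal X=\mathcal L*\mathcal R^\top$ with factors of width $r$.

Liu, Han, Tang, Fan and Wang [1] pointed out that the correct choice $r=\operatorname{rank}_t(\mathcal X_\star)$ leaves surplus parameters in every Fourier slice of rank below $r$. In their experiments this slows gradient descent and makes scaled gradient descent (ScaledGD) diverge. Their remedy is APGD, which they analyze under restricted strong convexity. That assumption already guarantees a unique solution. It fails for (1) as soon as one entry is missing, since a tensor with one nonzero entry has tubal-rank one.

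We therefore ask: **if the tubal-rank is known but some Fourier slices are rank-deficient, how many entries are needed for (1) to determine the tensor, and how many for APGD to converge quickly?**

A parameter count suggests that deficient slices are harmless. With $n=\min(n_1,n_2)$, the feasible set has $O(r/n)$ parameters per entry, whatever the multi-rank of $\mathcal X_\star$. We show instead that the required sampling rate is governed by the fraction $\theta$ of deficient slices, which does not decrease with $n$. Lowering the rank of half of the slices by one can raise the required rate from $O(r\log(n_1n_2n_3)/n)$ to $1/2$.

### A. Our contributions

- We determine the probability of unique completion for generic tensors of every multi-rank and every tube length, up to a small shift of the sampling rate (Theorem 1). An elementary obstruction lives on a single tube, and our main work is to show that it is essentially the only one. This gives an all-or-nothing threshold at $p=\theta$ for long tubes and a limit law for short tubes (Corollary 1).
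- We prove that APGD converges locally at a linear rate above the threshold, independently of the condition number. Below it, APGD converges to wrong completions from open sets of initial points arbitrarily close to $\mathcal X_\star$ (Theorem 2).
- We find a second transition, for speed (Theorem 3). If the deficient frequencies form a band, then at any fixed multiple of the threshold APGD can need polynomially many iterations to halve its error. A logarithmic multiple gives a constant contraction factor.

**Table I.** Comparison of results. Here $N=n_1n_2n_3$ and $\mu$ is the incoherence. The last three rows concern long tubes and a band of deficient frequencies.

| Result | Deficient slices | Assumption | Conclusion |
|---|---|---|---|
| Nuclear norm [4], [5] | allowed | $p\gtrsim \mu r\log N/n$ | convex program is exact |
| Tubal-Alt-Min [6], ScaledGD [7] | none | incoherence, random entries | recovery |
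| APGD [1], landscape [3] | allowed | restricted convexity or isometry | do not cover (1) |
| This paper | fraction $\theta$ | $p\le(1-\varepsilon)\theta$ | no missing entry is determined |
| This paper | fraction $\theta$ | $p\ge(1+\varepsilon)\theta+Cr\log N/n$ | uniqueness, local linear rate |
| This paper | fraction $\theta$ | $p\gtrsim(\theta+\mu r/n)\log N$ | dimension-free local rate |

### B. Related work

**Completion under the t-SVD.** Zhang and Aeron [4] proved exact recovery by tensor nuclear norm minimization. Song, Ng and Zhang [5] emphasized that this norm relaxes the sum of the slice ranks, and obtained a sample bound in terms of that sum. The nonconvex guarantees in [6], [7] use the $rn_3$-th singular value or inverse Gram tensors, so they concern $\theta=0$. Zhou et al. [8] estimate the multi-rank during the iteration.

**Over-parameterization.** APGD builds on ScaledGD [9] and its damped version [10]. Agyei-Kodie et al. [3] recently showed that, under a restricted isometry property, deficient slices create quartically flat directions but no spurious local minima. For matrices it is well known that one surplus rank allows any missing entry to be changed. This is the case $\theta=1$ of our obstruction. The range $0<\theta<1$ has no matrix counterpart.

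**Generic completability.** Algebraic methods for matrix completion were developed in [11], [12]. Sharp thresholds at fixed rank are known for matrices [13] and CP tensors [14], and sufficient conditions are known for Tucker tensors [15]. These results concern a generic point of the model. A tensor with deficient slices is a singular point of the feasible set of (1), and we know of no earlier threshold for it.

Several proof ideas have precedents. Transcendence degree is used as a rank function in [12]. Counting patterns of polynomials was applied to low-rank prediction in [16]. Gaps in a random sample are known to obstruct stable sampling of bandlimited functions [17], and tangent-space concentration is standard in completion [18].

## II. Notations and preliminaries

Let $n=\min(n_1,n_2)\ge2$ and $N=n_1n_2n_3$. The third index ranges over $\mathbb Z_{n_3}$, and $\mathcal X(i,j,:)$ is called a tube. The slices of the unnormalized Fourier transform are $\bar X^{(k)}$. The t-product $*$, the transpose $\top$, inverses, square roots and the order $\preceq$ act on these slices as the corresponding matrix notions, with $\top$ acting as the conjugate transpose. For matrices, $B^T$ is the plain transpose and $B^\dagger$ is the pseudo-inverse.

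We have $\|\mathcal X\|_F^2=n_3^{-1}\sum_k\|\bar X^{(k)}\|_F^2$, and we put $\|\mathcal X\|=\max_k\|\bar X^{(k)}\|$. Then

$$
\|\mathcal X*\mathcal Y\|_F\le\|\mathcal X\|\|\mathcal Y\|_F,\qquad \|\mathcal X\|\le\sqrt{n_3}\|\mathcal X\|_F,\qquad \|\mathcal X\|_F\le\sqrt{\operatorname{rank}_t\mathcal X}\,\|\mathcal X\|.
$$

The number of nonzero entries of $\mathcal X$ is $\operatorname{wt}(\mathcal X)$. We write $\Omega\sim\mathrm{Ber}(p)$ if the entries are observed independently with probability $p$, and $\Omega_{ij}\subseteq\mathbb Z_{n_3}$ for the observed part of tube $(i,j)$.

We use four published results.

**Fact 1 (Zero patterns [19]).** A vector of $N$ polynomials of degree at most two in $m$ variables has at most $\binom{2N+m}{m}\le(2N+1)^m$ distinct supports as its argument ranges over $\mathbb C^m$.

**Fact 2 (Matrix Chernoff bound [20]).** Consider a sum of independent positive semidefinite operators of norm at most $B$ on a space of dimension at most $N$. If its mean is $pI$, then its spectrum lies in $[p/2,3p/2]$ with probability at least $1-2Ne^{-p/(10B)}$.

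**Fact 3 (Łojasiewicz inequality; see [21]).** Let $F\ge0$ be a real polynomial and let $\mathsf K$ be compact. There are $c,F_0>0$ and $\gamma\in(0,1/2]$ such that $\|\nabla F\|\ge cF^{1-\gamma}$ at all points of $\mathsf K$ with $F\le F_0$. This form follows from the local inequality by a finite cover of the zeros of $F$ in $\mathsf K$.

**Fact 4 ([22]).** The matrix absolute value $|M|=(M^HM)^{1/2}$ satisfies $\||M|-|M'|\|_F\le\sqrt2\|M-M'\|_F$.

## III. Main results

### A. Problem formulation and assumptions

Let $\mathcal X_\star\neq0$ be real, with slice ranks $r_k\le r$. A *completion* is a real tensor of tubal-rank at most $r$ that agrees with $\mathcal X_\star$ on $\Omega$. Define

$$
S=\{k:r_k<r\},\qquad d=|S|,\qquad \theta=d/n_3 .
$$

Since $\mathcal X_\star$ is real, $S=-S$. Hence the real tubes with Fourier support in $S$ form a space $W$ of dimension $d$.

**Definition 1 (Tube condition).** A subset of $\mathbb Z_{n_3}$ is *determining* if no nonzero $w\in W$ vanishes on it. The set $\Omega$ satisfies the *tube condition* if every $\Omega_{ij}$ is determining. We write $\varphi(p)$ for the probability of this condition under $\mathrm{Ber}(p)$.

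A determining set has at least $d$ elements. We call $S$ *full spark* if every set of $d$ elements is determining. This holds if $S$ is a *band*, meaning a cyclic interval, by the Vandermonde determinant. It also holds for every $S$ if $n_3$ is prime, by Chebotarëv's theorem that all minors of a Fourier matrix of prime order are nonzero [23].

**Definition 2 (Generic tensor).** The tensor $\mathcal X_\star$ is *generic* if $\bar X_\star^{(k)}=A_kB_k^T$ with $A_k\in\mathbb C^{n_1\times r_k}$ and $B_k\in\mathbb C^{n_2\times r_k}$, where the entries of all these factors are algebraically independent over $\mathbb Q$.

Almost every conjugate-symmetric choice of factors is generic, because a nonzero polynomial in $z,\bar z$ is a nonzero polynomial in $\operatorname{Re}z,\operatorname{Im}z$.

Let $\Pi_k=\bar X_\star^{(k)}(\bar X_\star^{(k)})^\dagger$ and $\Pi_k'=(\bar X_\star^{(k)})^\dagger\bar X_\star^{(k)}$. The local analysis uses the space

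$$
\mathbb T=\{\mathcal Z\text{ real}:\ (I-\Pi_k)\bar Z^{(k)}(I-\Pi_k')=0\text{ for all }k\notin S\}.
$$

It imposes no condition on the deficient slices.

### B. Main theorem

**Theorem 1.** Let $\mathcal X_\star$ be generic, and suppose that $q:=2000\,r\log N/n\le1/2$. Let $\Omega\sim\mathrm{Ber}(p)$ with $p\ge q$, and put $p_-=(p-q)/(1-q)$. Then

$$
\varphi(p_-)-N^{-10}\ \le\ \mathbb P(\mathcal X_\star\text{ is the only completion})\ \le\ \varphi(p). \tag{2}
$$

The lower bound still holds if we also require $P_\Omega$ to be injective on $\mathbb T$. Moreover, $\varphi(p)-\varphi(p_-)\le qn_3$.

**Corollary 1 (Sharp threshold).** Let $S\ne\emptyset$ be full spark. In parts 1 and 2, let $0<\varepsilon<1$ and $d\ge8\varepsilon^{-2}\log(n_1n_2)$. In parts 2 and 3, let $\mathcal X_\star$ and $q$ be as in Theorem 1.

1. If $p\le(1-\varepsilon)\theta$, then with probability at least $1-1/(n_1n_2)$, each missing entry takes every real value as the completion varies.
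2. If $p\ge(1+\varepsilon)\theta+q$, then with probability at least $1-2/(n_1n_2)$, the completion is unique and $P_\Omega$ is injective on $\mathbb T$.
3. Fix $n_3$ and $S$. If $n\to\infty$, $q\to0$ and $n_1n_2\binom{n_3}{d-1}(1-p)^{n_3-d+1}\to c\in[0,\infty)$, then the probability of uniqueness tends to $e^{-c}$.

*Proof.* See Section III-D. ∎

**Remark 1 (Comparison with the convex method).** For incoherent tensors, nuclear norm minimization is exact at rates of order $\mu r\log N/n$ [4], [5]. Between that rate and $\theta$, it recovers the tensor while the exact tubal-rank constraint determines no missing entry. For fixed $\theta$ and $r$, the two sample sizes differ by a factor of order $n/(\mu\log N)$.

**Remark 2 (Short tubes).** For the multi-rank $(1,5,5)$, used in the sensing experiments of [1], part 3 says that (1) tolerates a missing fraction of order only $(n_1n_2)^{-1/3}$. For the multi-rank $(5,5,5)$ we have $\varphi\equiv1$, and an observed fraction $q$ suffices.

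**Remark 3 (Role of full spark).** Suppose $S$ consists of the multiples of a divisor $\ell$ of $n_3$. Then $W$ consists of the tubes of period $n_3/\ell$, and $\varphi(p)=(1-(1-p)^\ell)^{N/\ell}$. Theorem 1 still locates the transition, which can lie far above $\theta=1/\ell$.

**Remark 4 (Value of the multi-rank).** The proof of Lemma 4 below uses only $r_k\le r$ on the constrained slices. Applied with all slices constrained, it shows that the conditions $\operatorname{rank}\bar X^{(k)}\le r_k$ give uniqueness at $p=q$. Knowing the multi-rank therefore removes the term $\theta$.

### C. Why uniqueness fails below the threshold

**Lemma 1.** Let $w\in W$ vanish on $\Omega_{ij}$. Let $\mathcal Z$ have tube $(i,j)$ equal to $w$ and all other tubes zero. Then $\mathcal X_\star+\tau\mathcal Z$ is a completion for every real $\tau$.

*Proof.* We have $P_\Omega\mathcal Z=0$ and $\bar Z^{(k)}=\bar w_ke_ie_j^T$. This slice is zero for $k\notin S$. For $k\in S$ it has rank at most one, and $r_k+1\le r$. ∎

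### D. Proof sketch

For the converse we must exclude all other completions, including distant and highly coherent ones. We do so in the larger set

$$
\mathbb Y=\{\mathcal X\text{ complex}:\ \operatorname{rank}\bar X^{(k)}\le r_k\text{ for all }k\notin S\}.
$$

The idea is that a competitor which differs from $\mathcal X_\star$ in few entries has constrained slices that can be described by proportionally few parameters. Both quantities are compared with the ranks of a small random block. Let $I\subseteq[n_1]$ and $J\subseteq[n_2]$ be independent uniform subsets of size $4r$. The assumption $q\le1/2$ ensures $n>4r$.

First, the block rank bounds the number of parameters.

**Lemma 2.** Let $M=AB^T\in\mathbb C^{n_1\times n_2}$, where $A$ and $B$ have $s\le r$ columns and any $s$ rows of either are linearly independent. Every $M'$ of rank at most $s$ can be written as

$$
M'=(A+P)(B+Q)^T+Z, \tag{3}
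$$

where $P$ and $Q$ have $h$ nonzero rows in total, $Z$ has rank $z$, and

$$
rh+(n_1+n_2)z\le4(n_1+n_2)\,\mathbb E\operatorname{rank}(M'-M)_{IJ}.
$$

*Proof.* See Appendix A. ∎

Second, genericity forces the block ranks of all frequencies together to be paid for by nonzero entries.

**Lemma 3.** Let $\mathcal X_\star$ be generic, $\mathcal X\in\mathbb Y$ and $\Delta=\mathcal X-\mathcal X_\star$. For all $I,J$ of size $4r$,

$$
r\sum_{k\notin S}\operatorname{rank}\bar\Delta^{(k)}_{IJ}\le\operatorname{wt}(\Delta(I,J,:)).
$$

*Proof.* See Appendix B. ∎

Third, under the tube condition the deficient slices of a competitor are determined by its other slices. They contribute no parameters, and a union bound applies.

**Lemma 4.** Let $\mathcal X_\star$ be generic. Fix $\Omega^1$ satisfying the tube condition, and let $\Omega^2\sim\mathrm{Ber}(q)$. With probability at least $1-N^{-10}$, no other element of $\mathbb Y$ agrees with $\mathcal X_\star$ on $\Omega^1\cup\Omega^2$.

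**Lemma 5.** If $\mathcal X_\star$ is generic and no other element of $\mathbb Y$ agrees with it on $\Omega$, then $P_\Omega$ is injective on $\mathbb T$.

*Proof of Lemmas 4 and 5.* See Appendix C. ∎

*Proof of Theorem 1.* Lemma 1 gives the upper bound. For the lower bound, write $\Omega=\Omega^1\cup\Omega^2$ with independent $\Omega^1\sim\mathrm{Ber}(p_-)$ and $\Omega^2\sim\mathrm{Ber}(q)$, and apply Lemmas 4 and 5 conditionally on $\Omega^1$.

If $\Omega^1$ violates the tube condition, choose a violating tube. Then $\Omega$ can satisfy the condition only if $\Omega^2$ meets this tube, which has probability at most $qn_3$. This proves the last assertion. ∎

*Proof of Corollary 1.* The tube condition now says that $|\Omega_{ij}|\ge d$ for all $i,j$.

In part 1, the Chernoff bound gives $\mathbb P(|\Omega_{ij}|\ge d)\le e^{-\varepsilon^2d/2}\le(n_1n_2)^{-2}$. So, with the stated probability, every tube has fewer than $d$ samples. By full spark, the values of $w\in W$ at any $d$ positions can be prescribed. Choose $w$ to vanish on $\Omega_{ij}$ and to equal one at a given missing position, and apply Lemma 1.

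In part 2 we have $p_-\ge(1+\varepsilon)\theta$. At rate $p_-$, a tube has fewer than $d$ samples with probability at most $e^{-\varepsilon^2d/4}\le(n_1n_2)^{-2}$. Now apply Theorem 1.

In part 3 we have $p\to1$, and the tubes fail independently, each with probability $(1+o(1))\binom{n_3}{d-1}(1-p)^{n_3-d+1}$. Since $1-p_-=(1-p)/(1-q)$, both sides of (2) tend to $e^{-c}$. ∎

## IV. Analysis of APGD for tensor completion

### A. Local convergence

APGD [1] replaces $\mathcal L$ by $\mathcal L-\eta\nabla_{\mathcal L}f*(\mathcal R^\top*\mathcal R+\lambda_t\mathcal I)^{-1}$ and then updates $\mathcal R$ in the same way. After each half-step it rebalances the factors, so that $\mathcal L^\top*\mathcal L=\mathcal R^\top*\mathcal R$. We take the initial factors to be balanced too.

Balanced factors satisfy $\mathcal R*\mathcal R^\top=|\mathcal X|:=(\mathcal X^\top*\mathcal X)^{1/2}$ and $\mathcal L*\mathcal L^\top=|\mathcal X^\top|$. With $\mathcal D_\lambda(\mathcal X)=|\mathcal X|*(|\mathcal X|+\lambda\mathcal I)^{-1}$, the iteration is therefore

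$$
\begin{aligned}
\mathcal X_{t+1/2}&=\mathcal X_t-\eta\,\nabla f(\mathcal X_t)*\mathcal D_{\lambda_t}(\mathcal X_t),\\
\mathcal X_{t+1}&=\mathcal X_{t+1/2}-\eta\,\mathcal D_{\lambda_t}(\mathcal X_{t+1/2}^\top)*\nabla f(\mathcal X_{t+1/2}).
\end{aligned}
$$

All iterates have tubal-rank at most $r$. If $f(\mathcal X_t)=0$, the sequence stays at $\mathcal X_t$.

Let $\sigma$ be the smallest nonzero singular value among the Fourier slices of $\mathcal X_\star$. Let $0\le a\le b\le2$, with $b>0$, satisfy

$$
a\|\mathcal Z\|_F^2\le\|P_\Omega\mathcal Z\|_F^2\le b\|\mathcal Z\|_F^2\qquad(\mathcal Z\in\mathbb T). \tag{4}
$$

We use the parameters

$$
0<\eta\le\frac1{2b},\qquad 0<\lambda_t\le\frac14\sqrt{f(\mathcal X_t)/r}. \tag{5}
$$

The results of this section do not assume genericity.

**Theorem 2.** Run APGD with parameters (5).

1. If $a>0$ and $\|\mathcal X_0-\mathcal X_\star\|_F\le a\sigma/(60\sqrt{bn_3})$, then
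$$
\|\mathcal X_t-\mathcal X_\star\|_F^2\le\frac{4b}{a}\Big(1-\frac{\eta a}{80}\Big)^t\|\mathcal X_0-\mathcal X_\star\|_F^2 .
$$
2. If the tube condition fails, then every neighborhood of $\mathcal X_\star$ contains a nonempty relatively open subset of $\{\operatorname{rank}_t\le r\}$ from which APGD converges to a completion different from $\mathcal X_\star$.

*Proof.* See Appendix D. ∎

**Remark 5 (The same threshold).** With high probability, part 1 applies in the regime of Corollary 1(2), and part 2 applies in the regime of Corollary 1(1). The best constants in (4) depend only on $\Omega$, $S$ and the singular subspaces of $\mathcal X_\star$. The rate is thus independent of the condition number.

### B. Speed of convergence

Define

$$
\nu=\max_i\frac1{n_3}\sum_{k\notin S}\|\Pi_ke_i\|^2+\max_j\frac1{n_3}\sum_{k\notin S}\|\Pi_k'e_j\|^2 .
$$

The incoherence condition of [4] gives $\nu\le2\mu r/n$.

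**Theorem 3.** Let $\Omega\sim\mathrm{Ber}(p)$.

1. If $p\ge120(\theta+\nu)\log N$, the following holds with probability at least $1-N^{-10}$. Take $\eta=1/(3p)$ and the damping in (5). Whenever $\|\mathcal X_0-\mathcal X_\star\|_F\le\sigma\sqrt{p/n_3}/150$,
$$
\|\mathcal X_t-\mathcal X_\star\|_F^2\le12\,(1-1/480)^t\,\|\mathcal X_0-\mathcal X_\star\|_F^2 .
$$
2. If $S$ is a nonempty band and $\theta\le p\le1/2$, the following holds with probability at least $1-2e^{-\sqrt{n_1n_2}/8}$. For all parameters satisfying (4) and (5), there are initial points arbitrarily close to $\mathcal X_\star$ from which APGD needs at least
$$
\tfrac1{768}\,(n_1n_2)^{\theta/(4p)}
$$
iterations to halve $\|\mathcal X_t-\mathcal X_\star\|_F$.

*Proof.* See Appendix E. ∎

**Remark 6 (The logarithm is necessary).** Let $S$ be a band, let $\nu=O(\theta)$, and let $n_3$ be at most polynomial in $n_1n_2$. Within the range $\theta\le p\le1/2$, the two parts match up to constants. A local rate that is uniform in the dimension appears at $p\asymp\theta\log N$.

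## V. Conclusion

In tensor completion, rank-deficient Fourier slices have a sampling cost that preconditioning cannot remove. For long tubes and a band of deficient frequencies, problem (1) is ill-posed below the rate $\theta$. It is identifiable but badly conditioned between $\theta$ and order $\theta\log N$, and well conditioned beyond that, provided $\theta$ dominates the usual low-rank term.

The uniqueness theorem is global, while the results on APGD are local. We have not analyzed an initialization scheme, and we do not exclude that a special initialization selects $\mathcal X_\star$ below the threshold. The constants are not optimized.

## Appendix

Appendices A–C prove the lemmas behind Theorem 1. Appendices D and E prove Theorems 2 and 3.

### A. Proof of Lemma 2

The case $s=0$ is trivial. Put $D=M'-M$, fix $I,J$, and let $\ell=\operatorname{rank}D_{IJ}$. Call row $i$ *exceptional* if $D_{iJ}$ is outside the row span of $D_{IJ}$. Call column $j$ exceptional if $D_{Ij}$ is outside its column span. Let $h_0$ be the total number of exceptional rows and columns.

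Choose $I_0\subseteq I$ and $J_0\subseteq J$ of size $s$. Obtain $P_0$ from $D_{:J_0}$ by setting its nonexceptional rows to zero. Obtain $Q_0^T$ from $D_{I_0:}$ by setting its nonexceptional columns to zero. Each of $D_{I_0J_0}$, $D_{:J_0}-P_0$ and $D_{I_0:}-Q_0^T$ has rank at most $\ell$. Hence the matrices

$$
\begin{bmatrix}M'_{I_0J_0}&M'_{I_0:}\\ M'_{:J_0}&M'\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}M_{I_0J_0}&M_{I_0:}+Q_0^T\\ M_{:J_0}+P_0&M'\end{bmatrix}
$$

differ by a matrix of rank at most $3\ell$. The first only repeats rows and columns of $M'$, so it has rank at most $s$. The second therefore has rank at most $s+3\ell$. Its corner $M_{I_0J_0}=A_{I_0}B_{J_0}^T$ is invertible, so its Schur complement

$$
Z=M'-(M_{:J_0}+P_0)B_{J_0}^{-T}A_{I_0}^{-1}(M_{I_0:}+Q_0^T)
$$

has rank at most $3\ell$. This is (3) with $P=P_0B_{J_0}^{-T}$, $Q=Q_0A_{I_0}^{-T}$, $h\le h_0$ and $z\le3\ell$.

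It remains to choose $I,J$. Order the rows of $D_{:J}$ at random, and let $I$ consist of the first $4r$. Let $\pi_u$ be the probability that the $u$-th row is outside the span of the earlier rows. By exchangeability, $\pi_u$ is nonincreasing. Since $\sum_{u\le4r}\pi_u=\mathbb E\ell$, the expected number of exceptional rows is

$$
(n_1-4r)\pi_{4r+1}\le n_1\mathbb E\ell/(4r).
$$

The same argument applies to columns. Thus $rh_0+3(n_1+n_2)\ell$ has mean at most $4(n_1+n_2)\mathbb E\ell$. Choose $I,J$ for which it is at most its mean. ∎

### B. Proof of Lemma 3

Let $K$ be the field of algebraic numbers. For arrays $U,V$ of complex numbers, write $\operatorname{td}(U)$ for the transcendence degree of $K(U)$ over $K$, and $\operatorname{td}(U\mid V)$ for that of $K(U,V)$ over $K(V)$.

Let $M,D$ be $4r\times4r$ matrices with $\operatorname{rank}M=s\le r$, $\operatorname{rank}(M+D)\le s$ and $\operatorname{rank}D=\ell$. We claim that

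$$
\operatorname{td}(M\mid D)\le s(8r-s)-r\ell. \tag{6}
$$

Note that $\ell\le2r$. Let $\alpha$ be the dimension of the intersection of the column spaces of $M$ and $D$, and let $\beta$ be the same quantity for the row spaces. Concatenating rank factorizations of $M$ and $D$ writes $M+D$ as a product with inner dimension $s+\ell$. Its two factors have ranks $s+\ell-\alpha$ and $s+\ell-\beta$. Sylvester's inequality gives $s\ge s+\ell-\alpha-\beta$, so $\alpha+\beta\ge\ell$.

The column space of $D$ has a basis over $K(D)$. In echelon coordinates, an $\alpha$-dimensional subspace of it is specified by at most $\alpha(\ell-\alpha)$ numbers. An $s$-dimensional subspace of $\mathbb C^{4r}$ containing that subspace requires at most $(s-\alpha)(4r-s)$ more. A basis of the column space of $M$ is therefore defined over an extension of $K(D)$ of transcendence degree at most

$$
s(4r-s)-\alpha(4r-s-\ell+\alpha)\le s(4r-s)-\alpha r.
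$$

The same holds for the row space, with $\beta$ in place of $\alpha$. Given the two bases, $s^2$ further numbers determine $M$. Adding these counts proves (6).

Now put $M_k=(\bar X_\star^{(k)})_{IJ}$ and $D_k=\bar\Delta_{IJ}^{(k)}$ for $k\notin S$. By genericity, $\operatorname{td}(M_k)=r_k(8r-r_k)$, the dimension of the variety of $4r\times4r$ matrices of rank at most $r_k$. These degrees add over $k$, because the $M_k$ depend on disjoint sets of algebraically independent numbers.

The Fourier matrix has entries in $K$, so each $D_k$ has entries in $K(\Delta(I,J,:))$. Consequently,

$$
\begin{aligned}
\sum_{k\notin S}r_k(8r-r_k)&\le\operatorname{td}(\Delta(I,J,:))+\sum_{k\notin S}\operatorname{td}(M_k\mid D_k)\\
&\le\operatorname{wt}(\Delta(I,J,:))+\sum_{k\notin S}\big[r_k(8r-r_k)-r\operatorname{rank}D_k\big].
\end{aligned}
$$

Cancelling the common sum proves the lemma. ∎

### C. Proofs of Lemmas 4 and 5

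*Proof of Lemma 4.* Let $\mathcal X\in\mathbb Y$ and $\Delta=\mathcal X-\mathcal X_\star$. Apply Lemma 2 to each slice $k\notin S$, obtaining $P_k,Q_k,Z_k,h_k,z_k$. The *type* of this representation records the nonzero row positions of all $P_k,Q_k$ and the ranks $z_k$. Its *cost* is

$$
m=\sum_{k\notin S}\big[rh_k+(n_1+n_2)z_k\big].
$$

Average Lemma 3 over $I,J$. Each entry belongs to the block with probability $16r^2/(n_1n_2)$, so Lemma 2 gives

$$
m\le4(n_1+n_2)\,\frac{16r}{n_1n_2}\operatorname{wt}(\Delta)\le\frac{128r}{n}\operatorname{wt}(\Delta). \tag{7}
$$

Suppose now that $\Delta$ vanishes on $\Omega^1$. Split it as $\Delta_S+\Delta_{S^c}$ according to Fourier support. The tubes of $\Delta_S$ lie in $W+\mathrm iW$ and agree with those of $-\Delta_{S^c}$ on $\Omega^1$. By the tube condition, restriction to $\Omega^1_{ij}$ has a linear left inverse on $W+\mathrm iW$. Hence there is a linear map $\Lambda$, depending only on $\Omega^1$ and $S$, such that

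$$
\Delta=\Lambda\big((\bar\Delta^{(k)})_{k\notin S}\big). \tag{8}
$$

In particular, $m=0$ implies $\Delta=0$.

Fix $m\ge1$. A type of cost $m$ is a multiset of at most $m$ symbols. Each symbol names a frequency together with a row of $P_k$, a row of $Q_k$, or one unit of $z_k$. There are thus at most $((n_1+n_2+1)n_3+1)^m\le N^m$ such types.

For a fixed type, write each $Z_k$ as a product of two factors of width $z_k$. By (3) and (8), the entries of $\Delta$ are polynomials of degree at most two in at most $m$ variables. By Fact 1, they have at most $(2N+1)^m\le N^{2m}$ supports.

The support of a competitor of cost $m$ therefore belongs to a family of at most $N^{3m}$ sets that does not depend on $\Omega^2$. By (7), we may keep only the sets of size at least $nm/(128r)$. The set $\Omega^2$ misses any one of them with probability at most $e^{-qnm/(128r)}\le N^{-15m}$. So a competitor survives with probability at most $\sum_{m\ge1}N^{-12m}\le N^{-10}$. ∎

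*Proof of Lemma 5.* The set $\mathbb Y$ is parameterized by the factors of the slices outside $S$ and the entries of the slices in $S$. Form $\mathcal X^\circ$ by keeping $A_k,B_k$ for $k\notin S$ and choosing the remaining parameters so that all parameters are algebraically independent. The set $\mathbb Y$ is invariant under translation by $\pm(\mathcal X^\circ-\mathcal X_\star)$. Hence $\mathcal X^\circ$ is also determined within $\mathbb Y$ by its entries on $\Omega$.

The equations of $\mathbb Y$ have coefficients in $K$. An automorphism of $\mathbb C$ fixing $K(P_\Omega\mathcal X^\circ)$ therefore maps $\mathcal X^\circ$ to an element of $\mathbb Y$ with the same observed entries, and so fixes $\mathcal X^\circ$. A complex number fixed by all automorphisms over a subfield belongs to that subfield. Thus for each entry index $u$ there are polynomials $g,h$ over $K$ with $h(P_\Omega\mathcal X^\circ)\ne0$ such that

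$$
h(P_\Omega\mathcal X)\,\mathcal X_u=g(P_\Omega\mathcal X) \tag{9}
$$

at $\mathcal X=\mathcal X^\circ$. By algebraic independence of the parameters, (9) holds on all of $\mathbb Y$.

Let $\mathcal Z\in\mathbb T$ with $P_\Omega\mathcal Z=0$. Each slice outside $S$ has the form $\dot A_kB_k^T+A_k\dot B_k^T$. So $\mathcal Z$ is the velocity of a curve in $\mathbb Y$ through $\mathcal X^\circ$. Differentiating (9) along this curve gives $h(P_\Omega\mathcal X^\circ)\mathcal Z_u=0$. Hence $\mathcal Z=0$. ∎

### D. Proof of Theorem 2

Let $\mathbb B$ be the set of tensors of tubal-rank at most $r$ within Frobenius distance $\sigma\sqrt b/(3\sqrt{n_3})$ of $\mathcal X_\star$. Note that (4) forces $a\le1$.

**Lemma 6.** Let $\mathcal X\in\mathbb B$ and $\mathcal E=\mathcal X-\mathcal X_\star$.

1. We have $\|P_\Omega\mathcal Y\|_F^2\le2b\|\mathcal Y\|_F^2$ for $\mathcal Y=\mathcal E$. The same holds for every real $\mathcal Y$ whose Fourier slices have row spaces contained in those of $\mathcal X$, and likewise for column spaces.
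2. If $\|\mathcal E\|\le\sigma\sqrt a/20$, then $a\|\mathcal E\|_F^2\le4f(\mathcal X)$.

*Proof.* Put $\epsilon=\|\mathcal E\|/\sigma\le\sqrt b/3<1$, and fix $k\notin S$. Then $\bar X^{(k)}$ has rank exactly $r$. Let $\Gamma=(\bar X^{(k)})^\dagger\bar X^{(k)}$. From $\bar X_\star^{(k)}(I-\Gamma)=-\bar E^{(k)}(I-\Gamma)$ we get $\|\Pi_k'(I-\Gamma)\|\le\epsilon$. The two projectors have equal rank, so also $\|\Gamma(I-\Pi'_k)\|\le\epsilon$.

For the tensors with the row-space property, $(I-\Pi_k)\bar Y^{(k)}=(I-\Pi_k)\bar Y^{(k)}\Gamma$. This also holds for $\mathcal Y=\mathcal E$, since $(I-\Pi_k)\bar E^{(k)}=(I-\Pi_k)\bar X^{(k)}$. Multiplying on the right by $I-\Pi_k'$ and summing squared norms over $k\notin S$ gives

$$
\operatorname{dist}(\mathcal Y,\mathbb T)\le\epsilon\|\mathcal Y\|_F.
$$

The column case is symmetric. By (4), $\|P_\Omega\mathcal Y\|_F\le(\sqrt b+\epsilon)\|\mathcal Y\|_F$, which proves part 1. Likewise, $\|P_\Omega\mathcal E\|_F\ge(\sqrt a(1-\epsilon)-\epsilon)\|\mathcal E\|_F\ge0.9\sqrt a\|\mathcal E\|_F$ under the hypothesis of part 2. ∎

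Consider one iteration $\mathcal X\to\mathcal X'\to\mathcal X''$ with damping $\lambda$. Write $f,f',f''$ for the losses, and $\mathcal E,\mathcal E'$ for the first two errors. Put

$$
\mathcal G=P_\Omega\mathcal E,\qquad \mathcal G'=P_\Omega\mathcal E',\qquad \mathcal D=\mathcal D_\lambda(\mathcal X),\qquad \mathcal D'=\mathcal D_\lambda(\mathcal X'^\top),
$$

$$
g_1^2=\langle\mathcal G,\mathcal G*\mathcal D\rangle,\qquad g_2^2=\langle\mathcal G',\mathcal D'*\mathcal G'\rangle .
$$

We have $0\preceq\mathcal D,\mathcal D'\preceq\mathcal I$.

**Lemma 7.** If $\mathcal X\in\mathbb B$, then

$$
\|\mathcal X'-\mathcal X\|_F\le\eta g_1,\qquad \tfrac\eta2g_1^2\le f-f'\le\eta g_1^2,\qquad \langle\mathcal G',\mathcal G'*\mathcal D\rangle\le4g_1^2 .
$$

If $\mathcal X'\in\mathbb B$, the first two assertions also hold for the second half-step, with $g_2$. In particular, the squared length of a half-step starting in $\mathbb B$ is at most $2\eta$ times its decrease in loss.

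*Proof.* Let $\mathcal Y=\mathcal G*\mathcal D$. Then $\|\mathcal Y\|_F\le g_1$, and Lemma 6 gives $\|P_\Omega\mathcal Y\|_F^2\le2bg_1^2$. The first two assertions follow from $\mathcal X'=\mathcal X-\eta\mathcal Y$ and

$$
f'=f-\eta g_1^2+\tfrac{\eta^2}2\|P_\Omega\mathcal Y\|_F^2 .
$$

For $\|\mathcal Z\|_F=1$, Lemma 6 also applies to $\mathcal Z*\mathcal D^{1/2}$, so

$$
\langle(P_\Omega\mathcal Y)*\mathcal D^{1/2},\mathcal Z\rangle=\langle P_\Omega\mathcal Y,P_\Omega(\mathcal Z*\mathcal D^{1/2})\rangle\le2bg_1 .
$$

Since $\mathcal G'=\mathcal G-\eta P_\Omega\mathcal Y$, we get $\|\mathcal G'*\mathcal D^{1/2}\|_F\le(1+2b\eta)g_1\le2g_1$. The second half-step is symmetric. ∎

*Proof of Theorem 2, part 1.* Let $\epsilon=\sqrt a/20$ and $R_0=\epsilon\sigma/\sqrt{n_3}$. The initial error is at most $R_0$, and Lemma 6 gives $f_0:=f(\mathcal X_0)\le aR_0^2/9$.

Suppose an iterate has error at most $R_0$ and loss at most $f_0$. It lies in $\mathbb B$, and by Lemma 6 its error is at most $2\sqrt{f_0/a}$. By Lemma 7, the next half-step does not increase the loss and has length at most $\sqrt{2\eta f_0}\le\sqrt{f_0/a}$. By induction, all iterates and half-iterates have error at most $R_0$.

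We show that $f''\le(1-\eta a/80)f$ in each iteration. This is clear if $f'\le f/2$. Otherwise, put $e=\|\mathcal G'\|_F=\sqrt{2f'}$, so that $\lambda\sqrt r\le e/4$. Decompose

$$
\mathcal E'=\mathcal D'*\mathcal E'+(\mathcal I-\mathcal D')*\mathcal E'*\mathcal D+\mathcal H,\qquad
\mathcal H=(\mathcal I-\mathcal D')*(\mathcal X'-\mathcal X_\star)*(\mathcal I-\mathcal D). \tag{10}
$$

Since $x\lambda/(x+\lambda)\le\lambda$ for $x\ge0$, we have $\|(\mathcal I-\mathcal D')*\mathcal X'\|_F\le\lambda\sqrt r$ and $\|\mathcal X*(\mathcal I-\mathcal D)\|\le\lambda$. Also $\lambda\le\|\mathcal E\|_F\le\epsilon\sigma$ and $\|\mathcal E\|\le\epsilon\sigma$. It follows that

$$
\|(\mathcal I-\mathcal D')*\mathcal X_\star\|_F\le\lambda\sqrt r+\|\mathcal E'\|_F,\qquad \|\mathcal X_\star*(\mathcal I-\mathcal D)\|\le2\epsilon\sigma .
$$

Use $\mathcal X_\star=\mathcal X_\star*\mathcal X_\star^\dagger*\mathcal X_\star$, $\|\mathcal X_\star^\dagger\|=1/\sigma$ and $\|\mathcal E'\|_F\le2\sqrt{f'/a}$. They give

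$$
\|\mathcal H\|_F\le\lambda\sqrt r+2\epsilon\big(\lambda\sqrt r+\|\mathcal E'\|_F\big)\le0.275e+0.2\sqrt{f'}\le e/2 .
$$

Take the inner product of (10) with $\mathcal G'$. By Lemma 7,

$$
2f'\le(g_2+2g_1)\|\mathcal E'\|_F+f'\le2(g_2+2g_1)\sqrt{f'/a}+f' .
$$

Thus $af'\le20(g_1^2+g_2^2)$, and

$$
f-f''\ge\tfrac\eta2(g_1^2+g_2^2)\ge\eta af/80 .
$$

Iterating this bound and using both parts of Lemma 6 proves the claim. ∎

*Proof of Theorem 2, part 2.* We adapt the finite-length argument of [21]. Constants $c,C>0$ may depend on $\mathcal X_\star,\Omega,r,b,\eta$, and may change from line to line.

The balanced factor pairs with product in $\mathbb B$ form a compact set. Apply Fact 3 on this set to $F(\mathcal L,\mathcal R)=f(\mathcal L*\mathcal R^\top)$. Consider an iteration with $\mathcal X,\mathcal X'\in\mathbb B$ and $0<f\le\min(F_0,1)$, and put $g=(g_1^2+g_2^2)^{1/2}$. At balanced factors of $\mathcal X'$,

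$$
\|\nabla F\|_F^2=\langle\mathcal G',\mathcal G'*|\mathcal X'|\rangle+\langle\mathcal G',|\mathcal X'^\top|*\mathcal G'\rangle .
$$

The damping is bounded on $\mathbb B$, so $|\mathcal X|\preceq C\mathcal D$ and $|\mathcal X'^\top|\preceq C\mathcal D'$. Fact 4 and Lemma 7 give $\||\mathcal X'|-|\mathcal X|\|\le Cg_1$. Using the last inequality of Lemma 7, we obtain

$$
(f')^{2-2\gamma}\le C(g^2+gf').
$$

Since $f'\le1$, this implies $g\ge c(f')^{1-\gamma}$. If $f'<f/2$, Lemma 7 gives $g^2\ge f/(2\eta)$ instead. In both cases $g\ge cf^{1-\gamma}$. By concavity,

$$
f^\gamma-(f'')^\gamma\ge\gamma f^{\gamma-1}\cdot\tfrac\eta2g^2\ge cg .
$$

The two half-steps have total length at most $\sqrt2\eta g$. Hence any initial run of complete iterations in $\mathbb B$ has length at most $Cf(\mathcal X_0)^\gamma$. A further half-step starting in $\mathbb B$ has length at most $\sqrt{2\eta f(\mathcal X_0)}$.

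By Lemma 1, there is a completion $\mathcal X^\sharp\ne\mathcal X_\star$ in the relative interior of $\mathbb B$, as close to $\mathcal X_\star$ as we wish. Both length bounds tend to zero as $\mathcal X_0\to\mathcal X^\sharp$. For every $\mathcal X_0$ sufficiently close to $\mathcal X^\sharp$, induction therefore keeps the trajectory in $\mathbb B$ and within $\frac12\|\mathcal X^\sharp-\mathcal X_\star\|_F$ of $\mathcal X^\sharp$.

The trajectory has finite length, so it converges. The values of $g$ are summable, so the loss tends to zero. The limit is a completion different from $\mathcal X_\star$. ∎

### E. Proof of Theorem 3

*Part 1.* Let $P_{\mathbb T}$ be the orthogonal projection onto $\mathbb T$, and let $\mathcal U$ be a coordinate tensor supported in tube $(i,j)$. Its Fourier slices are unimodular multiples of $e_ie_j^T$. Hence

$$
\|P_{\mathbb T}\mathcal U\|_F^2\le\frac1{n_3}\Big[d+\sum_{k\notin S}\big(\|\Pi_ke_i\|^2+\|\Pi_k'e_j\|^2\big)\Big]\le\theta+\nu .
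$$

On $\mathbb T$, the operator $P_{\mathbb T}P_\Omega P_{\mathbb T}$ is thus a sum of independent positive semidefinite operators of norm at most $\theta+\nu$, with mean $pI$. By Fact 2, (4) holds with $a=p/2$ and $b=3p/2$, except with probability $2N^{-11}\le N^{-10}$. Apply Theorem 2. ∎

*Part 2.* We first bound the step size. The tensors whose tubes all lie in $W$ form a subspace of $\mathbb T$ of dimension $\theta N$. The compression of $P_\Omega$ to this subspace has trace $\theta|\Omega|$, so $b\ge|\Omega|/N$. Put $M=n_1n_2$. Since $pN\ge M$, we have $|\Omega|\ge pN/2$ except with probability $e^{-M/8}$. On this event, $\eta\le1/p$.

Next we construct an element of $W$ that is almost unobserved in some tube. Let $x_0$ be the largest integer with $2x_0+1\le(\log_4M)/(2p)$, and let $\ell=\lfloor\theta x_0\rfloor$. Since $\theta\le1/2$,

$$
\ell>\frac{\theta\log_4M}{4p}-\frac74,\qquad\text{so}\qquad 4^\ell\ge\frac{M^{\theta/(4p)}}{12}. \tag{11}
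$$

If $\ell\le0$, the claimed bound is less than one and there is nothing to prove. Assume $\ell\ge1$. Write $S=\{k_0,\dots,k_0+d-1\}$, put $h=\lceil d/\ell\rceil$, and define

$$
w(x)=\operatorname{Re}\Big[e^{2\pi\mathrm ik_0x/n_3}\Big(\frac1h\sum_{u=0}^{h-1}e^{2\pi\mathrm iux/n_3}\Big)^{\ell}\Big].
$$

We have $w\in W$, because $\ell(h-1)\le d-1$ and $S=-S$. Since $w(0)=1$, the Cauchy–Schwarz inequality in the Fourier domain gives $\|w\|^2\ge1/\theta$.

Represent positions by integers with $|x|\le n_3/2$. For $x\ne0$, summing the geometric series gives

$$
|w(x)|\le\Big(\frac{n_3}{2h|x|}\Big)^\ell\le\Big(\frac{x_0}{2|x|}\Big)^\ell .
$$

Comparing with an integral, and using $\theta x_0<\ell+1\le2(2\ell-1)$, we obtain

$$
\sum_{|x|>x_0}w(x)^2\le\frac{2x_0\,4^{-\ell}}{2\ell-1}\le4^{1-\ell}\|w\|^2 .
$$

A given tube has no sample in $\{|x|\le x_0\}$ with probability at least

$$
(1-p)^{2x_0+1}\ge4^{-p(2x_0+1)}\ge M^{-1/2}.
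$$

Independently, by Markov's inequality, the sum of $w(x)^2$ over its samples with $|x|>x_0$ is at most $8p4^{-\ell}\|w\|^2$ with probability at least $1/2$. The $M$ tubes are independent, so some tube has both properties except with probability $e^{-\sqrt M/2}$. Let $\mathcal Z$ equal $w/\|w\|$ on this tube and zero elsewhere.

Take $\mathcal X_0=\mathcal X_\star+\tau\mathcal Z$, where $\tau>0$ and $2\tau$ is smaller than the radius of $\mathbb B$. As in Lemma 1, $\mathcal X_0$ has tubal-rank at most $r$. Its loss is at most $4p4^{-\ell}\tau^2$. By Lemma 7 and the Cauchy–Schwarz inequality, the squared displacement after $j$ half-steps that start in $\mathbb B$ is at most

$$
2j\eta f(\mathcal X_0)\le8j\,4^{-\ell}\tau^2 .
$$

For $j<4^\ell/32$ this is less than $\tau^2/4$. By induction, these iterates remain in $\mathbb B$ and have error greater than $\tau/2$. Halving the error therefore takes at least $4^\ell/64$ full iterations, and (11) gives the stated bound. The two failure probabilities sum to at most $2e^{-\sqrt M/8}$. ∎
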